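# Large deviations for the number statistics of sparse non-Hermitian random matrices with many weak couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviation principle, at speed $N$, for the complex spectrum of weighted random graphs with real asymmetric couplings. We assume that the couplings obey moment bounds of all orders, that those above any fixed size have a limiting intensity, and that a vertex carries on average a diverging number of weak, continuously distributed couplings. The mean degree may diverge arbitrarily slowly. The rate function is the least entropic cost of a random weighted tree with a prescribed Brown measure. For all but countably many level contours of any continuous function, we obtain the cumulant generating function of the number of enclosed eigenvalues at every real argument. The main step removes the regularizer of the Hermitization method at the exponential scale. We show that this step fails for Gaussian couplings at bounded mean degree, a case that our large deviation principle does not cover.

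---

***Introduction.*** The number $\mathcal N_A(D)$ of eigenvalues of a random matrix $A$ in a region $D\subset\mathbb C$ counts, for instance, the unstable modes of a large dynamical system. Its rare fluctuations are best understood when the eigenvalues have an explicit joint density. For Ginibre matrices, that density yields a large deviation principle (LDP) for the spectrum at speed $N^2$ [2,3]. Beyond such ensembles there are recent results on the spectral radius [4], but the matrices that describe networks call for other tools.

Ramos Sánchez, Guzmán-González, Pérez Castillo and Metz [1] proposed such a tool. They write $\mathcal N_A(D)$ in terms of a determinant with a regularizer $\eta>0$, average with replicas, and let $\eta\to0$ after $N\to\infty$. For random graphs with asymmetric couplings, they predict that deviations of order $N$ have probability $e^{-N\Phi}$, with $\Phi$ determined by a problem on a tree.

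For symmetric couplings, a statement of this kind follows from the LDP of Bordenave and Caputo for the local structure of a graph [5], because the spectrum depends continuously on that structure. Without symmetry, one entry can move every eigenvalue. The usual remedy is a lower bound on the small singular values of $A-z$. Such bounds give the typical spectrum of heavy-tailed [6,7] and sparse [8,9] matrices. For large deviations, they must hold outside an event of probability $e^{-KN}$ for every $K$. This cannot be expected at a fixed $z$, since an exponentially small singular value is only exponentially unlikely.

In this work we prove the required bound after averaging over $z$, for graphs with a diverging number of weak continuous couplings per vertex. The divergence may be arbitrarily slow, and no dense noise is added. We deduce the full LDP for the spectrum and a variational formula for the number statistics.

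***The number statistics and the regularized determinant.*** Let $\nu_A=N^{-1}\sum_i\delta_{\lambda_i}$ be the eigenvalue distribution of an $N\times N$ matrix $A$, so that $\mathcal N_A(D)=N\nu_A(D)$. As in [1], the cumulant generating function (CGF) is
$$\mathcal F_D(\mu)=-\lim_{N\to\infty}\frac1N\ln\mathbb E\,e^{-\mu\mathcal N_A(D)} .\tag{1}$$
The regularized spectrum is the probability measure
$$\nu_A^\eta=\frac1{4\pi N}\,\Delta_z\ln\det\big[(A-z)^\dagger(A-z)+\eta^2\big]\,d^2z .$$
At $\eta=0$ this expression gives $\nu_A$. Thus $\nu_A^\eta-\nu_A=\Delta\mathcal E_\eta/4\pi$, where
$$\mathcal E_\eta(z)=\frac1N\ln\frac{\det[(A-z)^\dagger(A-z)+\eta^2]}{|\det(A-z)|^2}\ \ge 0 .\tag{2}$$

***Random graphs with weak couplings.*** Let $A$ be real with zero diagonal. The pairs $(A_{ij},A_{ji})$, $i<j$, are independent, with a common law $P_N$ on $\mathbb R^2$ that is invariant under exchange of the coordinates. The two entries of a pair may be dependent. We make three assumptions.

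* **(A1)** $NP_N$ converges vaguely on $\mathbb R^2\setminus\{0\}$ to a measure $\Pi$.
* **(A2)** $\sup_N N\int|x|^p\,dP_N<\infty$ for all $p\ge2$, and $\lim_{a\to0}\limsup_N N\int_{|x|\le a}|x|^2\,dP_N=0$.
* **(A3)** For every $d>0$ there is $b>0$ such that $P_N\ge(d/N)P_N'$ for all large $N$. Here $P'_N$ is the law of $(x_1+\omega,x_2)$, for some random pair $(x_1,x_2)$ and an independent $\omega$ uniform on $[0,b]$.

Assumption (A3) asks for a diverging number of continuously distributed couplings per vertex, at no particular rate.

One example has the form $A_{ij}=c_{ij}J_{ij}$ used in [1]. Take an Erdős–Rényi graph $(c_{ij})$ with any mean degree $c\to\infty$. Take independent $J_{ij}$ with density proportional to $|x|^{1/c-1}e^{-|x|}$, whose variance is asymptotic to $1/c$. Then $c$ times this density converges, locally uniformly off the origin, to the non-integrable function $e^{-|x|}/2|x|$, which gives (A3).

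For a second example, take the Gaussian ensemble of [1] at fixed mean degree and add any nonzero multiple, however small, of an independent matrix of the first kind.

***The variational problem for the CGF.*** Fix $a_\ell\downarrow0$ with $\Pi(|x|=a_\ell)=0$. Let $\Pi_\ell$ be the restriction of $\Pi$ to $|x|>a_\ell$, and let $c_\ell>0$ be its mass. Let $G_N^\ell$ be the Erdős–Rényi graph with edge probability $c_\ell/N$ and independent coupling pairs of law $\Pi_\ell/c_\ell$. For a finite weighted graph $G$, let $U(G)$ be the law of $G$ seen from a uniformly chosen vertex.

We use the following known result [11], which builds on [5,10]. For independent edge marks in a Polish space, $U(G_N^\ell)$ satisfies an LDP at speed $N$ in the local weak topology, with a good rate function $H_\ell$. This function is given by the Bordenave–Caputo entropy of random rooted trees.

A *tree law* is a sequence $\rho=(\rho_\ell)$ of local limits of finite graphs, in which $\rho_\ell$ is obtained from $\rho_{\ell+1}$ by deleting the edges with $|x|<a_\ell$. Put
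$$H(\rho)=\sup_\ell H_\ell(\rho_\ell),\qquad \beta_\rho=\lim_{\eta\to0}\lim_{\ell\to\infty}\nu^\eta(\rho_\ell).\tag{3}$$
Here $\nu^\eta(\rho_\ell)$ is the limit of the regularized spectra of any finite graphs that converge locally to $\rho_\ell$. The limits are vague limits. This is the usual regularized construction of the Brown measure [12].

**Theorem 1.** *Assume (A1)–(A3). Whenever $H(\rho)<\infty$, the limit $\beta_\rho$ exists and is a probability measure. The measures $\nu_A$ satisfy an LDP at speed $N$ in the weak topology, with the good rate function*
$$I(\nu)=\inf\{H(\rho):\ \beta_\rho=\nu\}.$$
*The function $I$ has exactly one zero.*

**Theorem 2.** *Assume (A1)–(A3). Let $\varphi:\mathbb C\to\mathbb R$ be continuous, and put $D_r=\{\varphi<r\}$. For all $r$ outside a countable set, the limit (1) exists for every $\mu\in\mathbb R$, and*
$$\mathcal F_{D_r}(\mu)=\inf_\rho\big[H(\rho)+\mu\,\beta_\rho(D_r)\big].\tag{4}$$
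*For each such $r$ and all but countably many $x$,*
$$-\lim_{N\to\infty}\frac1N\ln\mathbb P\big[\mathcal N_A(D_r)\ge xN\big]=\inf\{H(\rho):\beta_\rho(D_r)\ge x\},$$
*and the same holds with both inequalities reversed.*

The choice $\varphi=|z|$ gives disks, and $\varphi=-\operatorname{Re}z$ gives the number of unstable modes. A signed distance function gives the contours parallel to an arbitrary closed curve.

***Removing the regularizer.*** Both theorems rest on the following estimate, which justifies taking $\eta\to0$ after $N\to\infty$.

**Theorem 3.** *Assume (A2) and (A3). For every disk $\Omega$ and all $\delta,K>0$, there is $\eta>0$ such that, for all large $N$,*
$$\mathbb P\Big[\int_\Omega\mathcal E_\eta(z)\,d^2z>\delta\Big]\le e^{-KN}.$$

That noise restores the Brown measure goes back to Śniady [13], who used dense Gaussian noise. Our proof uses only $O(N)$ of the couplings, and it counts constraints.

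A volume bound derived from Bézout's theorem limits, over all scales at once, the number of independent constraints that the couplings can satisfy at cost $e^{-KN}$. We then show that $k$ small singular values impose at least $qk/4$ such constraints, with $q$ as large as we wish. When $k$ is bounded, the same gain comes from using many points $z$ together. Localized singular vectors are treated separately, following the compressible–incompressible dichotomy of [14]. The Supplemental Information below contains all the proofs.

***Bounded connectivity.*** Assumption (A3) cannot be dropped from Theorem 3. Consider the Gaussian ensemble of [1] at fixed mean degree. With probability at least $e^{-CN}$, for some constant $C$, the graph is a single path with forward couplings in $[2,3]$ and backward couplings in $(0,1/12]$. The matrix is then similar to a symmetric one with spectrum in $[-1,1]$. Hence $|\det(A-z)|\le(5/4)^N$ for $|z|\le1/4$.

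Adding one entry equal to $2$ closes the forward couplings into a cycle. By interlacing, all but one of the singular values of $A-z$ are therefore at least $2-\frac1{12}-\frac14=\frac53$. On this event, $\mathcal E_\eta(z)\ge2\ln(4/3)-o(1)$ for $|z|\le1/4$ and every $\eta>0$.

***Conclusions.*** Under (A1)–(A3), the rare fluctuations of the complex spectrum occur at speed $N$ and are governed by a problem on trees, as envisaged in [1]. We have not derived the replica self-consistency equation or the variance formula of that work. Nor have we settled the existence of the CGF at bounded mean degree. The path example does not disprove the prediction in that case. It shows that a proof must account for events of finite exponential cost on which Hermitization fails.

---

## Supplemental Information

### S1. Tools and the key estimate

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. In S2–S6, $C$ denotes an absolute constant. We use three known facts.

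**(T1)** Let $\mathcal L(X)=\sum_i\ln(1+x_i)$, where the $x_i$ are the singular values of $X$. By the inequalities of Rotfel'd and Horn [15], both $\mathcal L(X+Y)$ and $\mathcal L(XY)$ are at most $\mathcal L(X)+\mathcal L(Y)$. Passing to a submatrix does not increase $\mathcal L$. For singular $X$ we set $\mathcal L(\eta X^{-1})=\infty$.

**(T2)** If $\Psi:\mathbb C^r\to\mathbb C^p\setminus\{0\}$ is polynomial, of degree at most $m$ in each variable, then
$$\int_{\mathbb C^r}\det\big(\partial_e\bar\partial_f\ln\|\Psi\|^2\big)\le(\pi m)^r .$$
Indeed, take $r$ independent complex Gaussian combinations of the components of $\Psi$. By the Kac–Rice formula [16], their mean number of nondegenerate common zeros is $r!\,\pi^{-r}$ times this integral. The multihomogeneous Bézout theorem bounds that number by $r!\,m^r$.

**(T3)** Consider a relation between finite sets $P,P'\subset\mathbb R^k$ that is defined by one polynomial inequality and holds for a fraction at least $\alpha$ of the pairs. Then it holds throughout a product of subsets of sizes at least $\alpha'|P|$ and $\alpha'|P'|$. Here $\alpha'>0$ depends only on $\alpha$, $k$ and the degree ([17]; [18, Theorem 1.1]).

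Let $g\ge6$ be an integer and put $\varepsilon=1/(4g)$. A set of positions $E\subset[n]^2$ is a *$(g,\theta,b)$-pattern* if the following hold.

* **(P1)** Every row and every column contains at most $1/b$ positions of $E$.
* **(P2)** $E$ meets every rectangle whose two sides have at least $\theta n$ elements.
* **(P3)** Every set $W$ of at most $\varepsilon n$ columns has positions in at least $g|W|$ rows, and likewise with rows and columns exchanged.

Let $S$ have independent entries uniform on $[0,b]$ at the positions of $E$, and zeros elsewhere. Then $\|S\|\le1$, $|E|\le n/b$ and, for large $n$, $b\le1/g$.

**Proposition 4.** *Given $\delta\in(0,1)$ and $K\ge1$, there are $m,g,\theta$ such that, for every $b>0$, there is $\eta\in(0,1)$ for which the following holds when $n$ is large.*

*Let $E$ be a $(g,\theta,b)$-pattern. Let $z_1,\dots,z_m$ have modulus at most $n$, with the $2m$ points $z_a,\bar z_a$ at mutual distances at least $1/n$. Let $B_0$ be a deterministic real matrix, and let $B_a=B_0-z_a+R_a$ with $R_a$ deterministic of rank at most $\theta n$. Suppose that $\mathcal L(B_a)\le Kn$ for $0\le a\le m$. Then $M_a=B_a+S$ satisfies*
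$$\mathbb P\big[\mathcal L(\eta M_a^{-1})>\delta n\ \text{ for all }a=1,\dots,m\big]\le e^{-Kn}.$$

In S2–S6, $n$ is large in terms of all fixed parameters. An event is *likely* if its probability is at least $1-e^{-2Kn}$.

### S2. Localized singular vectors

A subspace is *$\tau$-localized* for $M$ if there is a set $W$ with $|W|\le\varepsilon n$ such that all its vectors satisfy $\|Mv\|\le\tau\|v\|$ and $\|v_{W^c}\|\le\tau\|v\|$. Let $\operatorname{loc}_M(\tau)$ be the largest dimension of such a subspace.

**Lemma 1.** *Let $M=B+S$ with $B$ deterministic and $\mathcal L(B)\le Kn$. It is likely that, for all $\sigma\ge\sigma_*(b,K)$, the numbers $\sigma_j=2^j\sigma$ satisfy*
$$\sum_{j\ge0}\sigma_j\operatorname{loc}_M(2^{-\sigma_j})\le CKn/g .$$
*The same holds for $M^\dagger$.*

*Proof.* The transpose of a pattern is a pattern, so it suffices to treat $M$. Put $h(v)=\sum_i\log_2^+|v_i|$. Call $v$ *admissible* if $\|Mv\|\le\sqrt n$ and $\|v_{W^c}\|\le\sqrt n$ for some $W$ with $|W|\le\varepsilon n$.

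*Step 1: one vector.* Given an admissible $v$, round $v_W$ to a vector $w$ of Gaussian integers supported on $W$. Then $\|v-w\|\le2\sqrt n$. By a volume comparison, the image under $B$ of the ball of radius $2\sqrt n$ is covered by $e^{Cn+2\mathcal L(B)}$ balls of radius $\sqrt n$. Hence $\|Sw+y\|\le4\sqrt n$ for some $y$ in a deterministic list of $e^{CKn}$ points depending on $w$.

By (P3) and Hall's theorem, we can assign to each column $j$ in the support of $w$ a set of $g$ rows $i$ with $(i,j)\in E$, these sets being disjoint. For such a row, integration over $S_{ij}$ gives
$$\mathbb E\,e^{-\pi|(Sw+y)_i|^2}\le\min\{1,1/(b|w_j|)\}.$$
The rows are independent, so
$$\mathbb P\big[\|Sw+y\|\le4\sqrt n\big]\le e^{16\pi n}\,2^{-g\,h(bw)} .$$
Also $\sum_{w\in\mathbb Z[i]^n}2^{-3h(w)}\le e^{Cn}$. By a union bound, it is likely that every $w$ that occurs satisfies $g\,h(bw)\le3h(w)+CKn$. Since $\log_2^+$ is Lipschitz and $gb\le1$, every admissible $v$ then satisfies
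$$g\,h(bv)\le3h(v)+CKn .\tag{S1}$$

Put $\lambda=\log_2(1/b)$. From $h(v)\le h(bv)+\lambda n$ and (S1) we get $h(bv)\le\lambda n+CKn/g$. Each $b^pv$ is admissible, so (S1) also gives $h(b^{p+1}v)\le\frac12h(b^pv)+CKn/g$. Iterating, we find $\Lambda=\Lambda(b)\ge1$ such that
$$h(v/\Lambda)\le CKn/g\quad\text{for every admissible }v.\tag{S2}$$

*Step 2: all scales.* For finitely many $j$, let $V_j$ be $2^{-\sigma_j}$-localized of dimension $k_j$. Let $v^j$ be an extreme point of $\{v\in V_j:\|v\|_\infty\le1\}$. It has at least $k_j$ coordinates of modulus one. Otherwise a nonzero vector of $V_j$ would vanish on all those coordinates, contradicting extremality.

The vector $2^{\sigma_j}v^j$ is admissible. If $\sigma\ge8\log_2\Lambda$, then (S2) shows that $W_j=\{i:|v^j_i|>2^{-\sigma_j/2}\}$ has at most $CKn/(g\sigma_j)$ elements. For large $\sigma_*$, the union of the $W_j$ thus has at most $\varepsilon n$ elements. Consequently
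$$v=\sum_j\omega_j\,2^{\sigma_j/4}\,v^j$$
is admissible for all phases $\omega_j$.

Choose the phases independent and uniform. Jensen's formula gives $\mathbb E\log_2|v_i|\ge\sigma_j/4$ whenever $|v^j_i|=1$. Since the $\sigma_j$ double,
$$\mathbb E\,h(v/\Lambda)\ge\sum_i\max_j\frac{\sigma_j}8\mathbf 1\{|v_i^j|=1\}\ge\frac1{16}\sum_j\sigma_jk_j .$$
Now apply (S2). ∎

### S3. Counting constraints

Regard $X\in\mathbb C^E$ as a matrix supported on $E$, and define the Hermitian form
$$Q_{M,t}(X)=t^4\operatorname{tr}\big[(M^\dagger M+t^2)^{-1}X^\dagger(MM^\dagger+t^2)^{-1}X\big].$$
Differentiation shows that $t^{-2}Q_{M,t}$ is the complex Hessian of $\ln\det(M^\dagger M+t^2)$.

If $\|M-M'\|\le2t$, then $M'^\dagger M'+t^2\le9(M^\dagger M+t^2)$, and similarly for the adjoints. Hence
$$Q_{M,t}\le81\,Q_{M',t}.\tag{S3}$$
If the columns of $U$ and $V$ are orthonormal left and right singular vectors of $M$, with singular values at most $t$, then
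$$Q_{M,t}(X)\ge\tfrac14\|U^\dagger XV\|_2^2 .\tag{S4}$$

From now on $s$ ranges over the powers of two, and $t=2^{-s}$. Let $r_s$ be the number of eigenvalues of $\sum_{a=1}^mQ_{M_a,t}$ that are at least $t^{1/4}$.

**Lemma 2.** *If $s_0$ is large in terms of $m$ and $b$, it is likely that $\sum_{s\ge s_0}s\,r_s\le CKn$.*

*Proof.* Let $S_s$ be obtained by keeping the first $s$ binary digits of each $S_{ij}/b$. Then $\|S-S_s\|\le t$. Let $\hat r_s$ count the eigenvalues of $\sum_aQ_{B_a+S_s,t}$ that are at least $t^{1/4}/81$. It is a function of $S_s$, and $\hat r_s\ge r_s$ by (S3).

Suppose $\hat r_s=r\ge1$, and write $\beta=\binom{|E|}r$. The sum of the principal minors of order $r$ is at least $(t^{1/4}/81)^r$. So the minor on some set $E'\subset E$ of size $r$ is at least $(t^{1/4}/81)^r/\beta$. Fix $E'$ and the entries of $S$ outside it. Let $\mathcal T\subset[0,b]^{E'}$ be the set of values of the remaining entries for which this minor is that large.

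By the Cauchy–Binet formula, $\det(M^\dagger M+t^2)$ is a weighted sum of the squared moduli of all minors of $M$. Hence $\prod_a\det(M_a^\dagger M_a+t^2)=\|\Psi\|^2$, with $\Psi$ of degree at most $m$ in each entry of $S$.

On the complex set $\mathcal T+i[-bt,bt]^{E'}$, the matrix $S$ moves by at most $2t$ from the corresponding $S_s$. By (S3), the Hessian determinant of $\ln\|\Psi\|^2$ there is at least $(t^{-7/4}/81^2)^r/\beta$. Therefore (T2) gives
$$\operatorname{Leb}(\mathcal T)\le\beta\,(Cm\,t^{3/4}/b)^r .$$

Given $S_{s/2}$, the entries are independent and uniform on intervals of length $bt^{1/2}$. Summing over $E'$ gives
$$\mathbb P[\hat r_s=r\mid S_{s/2}]\le\beta^2(Cm\,t^{1/4}/b^2)^r .$$
If $r\ge nt^{1/32}$, then $\beta\le(e\,b^{-1}t^{-1/32})^r$, so this probability is at most $t^{r/8}$.

Put $r'_s=\hat r_s\mathbf 1\{\hat r_s\ge nt^{1/32}\}$. Then $\mathbb E[2^{sr_s'/16}\mid S_{s/2}]\le1+2t^{1/16}$. Successive conditioning yields $\mathbb E\,2^{\sum_{s\ge s_0}sr'_s/16}\le2$. Markov's inequality finishes the proof, since $\sum_{s\ge s_0}s\,n2^{-s/32}\le n$. ∎

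### S4. Many small singular values

**Lemma 3.** *Let $\theta$ be small in terms of $q,\alpha,g$. Let $Y$ be an $n\times q$ matrix over $\mathbb R$ or $\mathbb C$. Suppose that, for every unit vector $\xi$ over the same field, at least $\alpha n$ coordinates of $Y\xi$ exceed $\tau$ in modulus. Then all but at most $\varepsilon n$ columns $j$ satisfy*
$$\sum_{i:(i,j)\in E}|(Y\xi)_i|^2\ge\tau^2\|\xi\|^2\quad\text{for all }\xi .$$

*Proof.* Suppose that more than $\varepsilon n$ columns $j$ fail, with unit vectors $\xi_j$ as witnesses. Consider the relation $|(Y\xi_j)_i|^2>\tau^2$ between all rows $i$ and these columns. It has density at least $\alpha$ and is disjoint from $E$. It is a polynomial inequality in $\xi_j$ and the $i$th row of $Y$; we append the index as a coordinate to make the points distinct. By (T3) it contains a rectangle with sides at least $\alpha'\varepsilon n$. This contradicts (P2). ∎

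**Lemma 4.** *Fix $q\ge1$, and put $\gamma=1/(100q)$ and $\tau=t^\gamma$. Let $\theta$ be small in terms of $q,g$, and let $t$ be small in terms of $q,b$. Suppose that $M$ has $k\ge\max(4q,\tau n)$ singular values at most $t$, and that $\operatorname{loc}_M(\tau)$ and $\operatorname{loc}_{M^\dagger}(\tau)$ are less than $k/2$. Then $Q_{M,t}$ has at least $qk/4$ eigenvalues that are at least $t^{1/4}$.*

*Proof.* Let $U,V$ be the $n\times k$ matrices of singular vectors in (S4). By hypothesis, after any $\varepsilon n$ or fewer rows are deleted, each still has more than $k/2$ singular values above $\tau$.

After such a deletion, the squared distances of the remaining rows of $U$ to any subspace of dimension less than $q$ sum to at least $\tau^2k/4\ge\tau^3n/4$. So some remaining row is at distance at least $\tau^2$. We can therefore select greedily $\lfloor\varepsilon n/q\rfloor$ disjoint blocks of $q$ rows, each spanning a volume at least $\tau^{2q}$. Each block has norm at most one, so its least singular value is at least $\tau^{2q}$.

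Let $G$ be a standard complex Gaussian $k\times q$ matrix and put $Y=UG$. Each block of $Y$ has least singular value above $\sqrt q\,\tau^{3q}$ with probability at least $0.9$. With probability at least $0.8$, half of the blocks do. On this event, Lemma 3 applies with $\alpha=\varepsilon/3q$ and threshold $\tau^{3q}$. Let $W$ be its set of exceptional columns.

Define $T:\mathbb C^E\to\mathbb C^{q\times k}$ by $TX=Y^\dagger XV$. Its adjoint is $Z\mapsto(YZV^\dagger)|_E$. Summing over the columns outside $W$ gives
$$\|T^\dagger Z\|_2^2\ge\tau^{6q}\,\|Z(V_{W^c})^\dagger\|_2^2 .$$
So $T^\dagger T$ has at least $qk/2$ eigenvalues that are at least $\tau^{6q+2}$.

Suppose the conclusion fails. Then $Q_{M,t}\le t^{1/4}$ on a subspace of codimension less than $qk/4$, which does not depend on $G$. By interlacing, on the above event the trace of $T^\dagger T$ on this subspace is at least
$$\tfrac14qk\,\tau^{6q+2}\ge\tfrac14qn\,t^{0.09}.$$
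On the other hand, $\mathbb E\|TX\|_2^2=q\|U^\dagger XV\|_2^2\le4q\,Q_{M,t}(X)$. So with probability at least $1/2$ the same trace is at most $8q\,t^{1/4}n/b$. For small $t$ these bounds are incompatible. ∎

### S5. One small singular value at many points

**Lemma 5.** *Consider the matrices of Proposition 4, with $g\ge10m$ and $\theta$ small in terms of $m,g$. Fix $\delta'>0$ and a scale $s\ge\delta'n$. Put $\kappa=1/(20m)$ and $\tau_p=t^{\kappa^p}$. The following implication is likely. If every $M_a$ has a singular value at most $t$, and*
$$\operatorname{loc}_{M_a}(\tau_{2m+2})=\operatorname{loc}_{M_a^\dagger}(\tau_{2m+2})=0\quad\text{for all }a,\tag{S5}$$
*then $r_s\ge m$.*

*Proof.* Write $x\lesssim y$ if $x\le n^{C'}y$, with $C'$ independent of $n$. Each ratio $\tau_p/\tau_{p+1}$, $p\le2m+1$, is exponentially small in $n$.

Let $\bar u_a$ and $v_a$ be unit left and right singular vectors for the least singular value of $M_a$. Let $Y$ be the real $n\times2m$ matrix with columns $\operatorname{Re}u_a,\operatorname{Im}u_a$.

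Since $\mathcal L(B_0)\le Kn$, we can write $B_0=B'+R_0$ with real matrices satisfying $\|B'\|\le n$ and $\operatorname{rank}R_0\le\theta n$. Put $\Gamma=(B'+S)^{\mathsf T}$. The bounds $\|M_a^{\mathsf T}u_a\|\le t$ give
$$\|\Gamma Y-YZ-\Phi\|\lesssim t .\tag{S6}$$
Here $Z$ is a real normal matrix with eigenvalues $z_a,\bar z_a$. Up to phases, $Y$ maps its unit eigenvectors to $u_a/\sqrt2$ and $\bar u_a/\sqrt2$. The columns of $\Phi$ lie in the deterministic real space $F$ spanned by the real and imaginary parts of the rows of $R_0,\dots,R_m$. Thus $\dim F\le(2m+1)\theta n$. By (S6), $\|\Phi\|\lesssim1$.

*Step 1: sparse directions.* Put $\varepsilon_l=4^{l-2m-1}\varepsilon$. Call a unit vector $\xi\in\mathbb R^{2m}$ *$l$-sparse* if fewer than $\varepsilon_ln$ coordinates of $Y\xi$ exceed $\tau_l$ in modulus. Choose orthonormal $\xi_1,\dots,\xi_p$, with $\xi_l$ being $l$-sparse, until no further choice is possible. We claim that, outside an unlikely event, $p=0$.

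Suppose $p\ge1$. Let $\mathcal C$ be the span of these vectors and $W$ the union of their sets of large coordinates. Then $|W|\le\varepsilon_{p+1}n/3$. In orthonormal bases of $\mathcal C$ and $\mathcal C^\perp$, write $Y=(Y_1,Y_2)$ and $Z=(Z_{kl})_{k,l=1,2}$. Two properties hold:

* (a) $\|(Y_1)_{W^c}\|\lesssim\tau_p$.
* (b) For every unit $\xi$, at least $\varepsilon_1n$ coordinates of $Y_2\xi$ outside $W$ exceed $\tau_{p+1}$ in modulus.

Let $\zeta=\|Z_{21}\|$, with $\zeta=0$ if $p=2m$. Suppose $\zeta\le\tau_{p+1}$. By the separation of the eigenvalues, the spectral projections of $Z$ are polynomials in $Z$ of degree less than $2m$, with coefficients $\lesssim1$. One of them maps $\xi_1$ to an eigenvector of norm at least $(2m)^{-1/2}$. This eigenvector lies within distance $\lesssim\zeta$ of the complex span of $\mathcal C$. By (a), some $u_a$ then satisfies $\|(u_a)_{W^c}\|\lesssim\tau_{p+1}$, contrary to (S5).

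Hence $\zeta>\tau_{p+1}$ and $p'=2m-p\ge1$. Choose the two bases so that the first column of $Z_{21}$ is $\zeta e_1$.

*Step 2: a net with one column missing.* Record $p$ and $W$. Round the following to precision $\tau_p$: the matrix $Z$, the matrix $\Phi$ within $F$, the rows $W$ of $Y_1$, and the last $p'-1$ columns of $Y_2$. Replace the other rows of $Y_1$ by zero. The number of real parameters is at most
$$4m^2+2m(\dim F+\varepsilon n)+(p'-1)n\le(p'-0.9)\,n .$$
For each $p$, there are thus at most $n^{C'n}\tau_p^{-(p'-0.9)n}$ possible records.

Fix a record and condition on the rows $W$ of $S$. These rows determine the product of $\Gamma$ with the rounded $Y_1$. The first column of (S6) therefore determines the missing column of $Y_2$, up to an error $\lesssim\tau_p/\zeta\le\tau_p^{1-\kappa}$. We obtain a fixed matrix $\hat Y_2$ that must satisfy $\|Y_2-\hat Y_2\|\lesssim\tau_p^{1-\kappa}$. The last $p'$ columns of (S6) now say that, for each $j$, the vector
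$$\sum_{i\notin W}S_{ij}\,(\hat Y_2)_{i\cdot}\in\mathbb R^{p'}\tag{S7}$$
lies within distance $\lesssim\tau_p^{1-\kappa}$ of a fixed point.

Apply Lemma 3, using (b), to $Y_2$ with its rows $W$ set to zero. It shows that the record can occur only if, for at least $(1-\varepsilon)n$ columns $j$, the rows of $\hat Y_2$ entering (S7) form a matrix of rank $p'$ with least singular value at least $\tau_{p+1}/2$. The set of such columns is fixed by the conditioning.

For each of these columns, some $p'\times p'$ minor is $\gtrsim\tau_p^{\kappa p'}$. The condition on (S7) therefore has probability $\lesssim\tau_p^{(1-2\kappa)p'}$. Different columns are independent, and $(\varepsilon+2\kappa)p'\le1/4$. Summing over the records gives a probability at most $\sum_{p=1}^{2m-1}n^{C'n}\tau_p^{n/2}$, which is exponentially small in $n^2$. This proves the claim.

*Step 3: independent constraints.* Since $p=0$, Lemma 3 applies to $Y$ with threshold $\tau_1$. Let $W'$ be its set of exceptional columns. For $\xi\in\mathbb C^m$, the real part of $\sum_a\xi_au_a$ equals $Y\xi'$ with $\|\xi'\|=\|\xi\|$. Summing over the columns outside $W'$ and using (S5), we get
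$$\Big\|\sum_a\xi_a\,u_av_a^{\mathsf T}\big|_E\Big\|_2^2\ge\tau_1^2\sum_a|\xi_a|^2\|(v_a)_{W'^c}\|^2\ge\tau_1^4\|\xi\|^2 .$$
So the form $\sum_a|u_a^{\mathsf T}Xv_a|^2$ has $m$ eigenvalues that are at least $\tau_1^4\ge4t^{1/4}$. By (S4), $r_s\ge m$. ∎

### S6. Proof of Proposition 4

Let $C_0$ be the larger of the constants in Lemmas 1 and 2. Choose the parameters in this order.

1. Take $q\ge160C_0K/\delta$, and put $\gamma=1/(100q)$ and $\delta'=\delta/(16q)$.
2. Take $m>C_0K/\delta'$, and put $\kappa=1/(20m)$.
3. Take $g\ge10m$ with $C_0K/g<\min\{\gamma\delta/160,\ \kappa^{2m+2}\delta'\}$.
4. Take $\theta$ small enough for Lemmas 4 and 5.
5. Given $b$, take a large scale $s_0$ and put $\eta=\delta\,2^{-s_0}/10$.

Fix a scale $s_1\in[\delta'n,2\delta'n]$. Work on the likely events of Lemma 1 for all $M_a$ and $M_a^\dagger$, of Lemma 2, and of Lemma 5 at $s_1$. Their intersection has probability at least $1-e^{-Kn}$.

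Let $x_1\le x_2\le\cdots$ be the singular values of $M=M_a$, and let $k_s$ count those that are at most $2^{-s}$. If $s\ge s_0$ and $k_s\ge4q$, Lemma 4 gives
$$k_s\le n2^{-\gamma s}+2\operatorname{loc}_M(2^{-\gamma s})+2\operatorname{loc}_{M^\dagger}(2^{-\gamma s})+4r_s/q .$$
By Lemma 1 with $\sigma=\gamma s_0$ and by Lemma 2,
$$\sum_{s\ge s_0}s\,k_s\mathbf 1\{k_s\ge4q\}\le\delta n/10 .$$
A singular value in $(2^{-2s},2^{-s}]$ contributes at most $2s$ to $\mathcal L(\eta M^{-1})$. One above $2^{-s_0}$ contributes at most $\delta/10$. Hence $\sum_{i\ge4q}\ln(1+\eta/x_i)\le\delta n/2$.

If $\mathcal L(\eta M^{-1})>\delta n$, it follows that $4q\ln(1+1/x_1)\ge\delta n/2$, and so $x_1\le2^{-s_1}$. Suppose this happens for every $a$. Lemma 1 with $\sigma=\kappa^{2m+2}s_1$ gives (S5). Lemma 5 then gives $s_1r_{s_1}\ge m\delta'n>C_0Kn$, contradicting Lemma 2. ∎

### S7. Proof of Theorem 3

*Step 1: large singular values.* Write $x_{ij}=(A_{ij},A_{ji})$ for $i<j$. By (T1), for $T\ge1$,
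$$\mathcal L(A/T)\le2\sum_{|x_{ij}|>1}\ln\Big(1+\frac{|x_{ij}|}T\Big)+\frac1T\Big(N\sum_{|x_{ij}|\le1}|x_{ij}|^2\Big)^{1/2}.$$
By (A2), for every $\lambda>0$ the first sum has $\lambda$-exponential moment at most $e^{C_\lambda N/T}$. The second sum has independent terms in $[0,1]$ and mean $O(N)$. So there is $K'$, depending only on $K$ and the ensemble, such that for every $\delta_1>0$ some $T$ gives
$$\mathcal L(A)\le K'N,\qquad\mathcal L(A/T)\le\delta_1N\tag{S8}$$
outside an event of probability $e^{-2KN}$.

Let $\varpi$ be the uniform probability measure on $\Omega$. For $\eta\le1$,
$$N\mathcal E_\eta(z)\le2\mathcal L\big(\eta(A-z)^{-1}\big)\le2\mathcal L(A-z)-2\ln|\det(A-z)| .$$
The negative part of $\ln|z-\lambda|$ is bounded in $L^2(\varpi)$, uniformly in $\lambda\in\mathbb C$. So on (S8), $\mathcal E_\eta$ is bounded in $L^2(\varpi)$ in terms of $K'$ and $\Omega$. By the Cauchy–Schwarz inequality, it suffices to prove the following for arbitrarily small $\delta$. For some $\eta$,
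$$\varpi\{z:\mathcal L(\eta(A-z)^{-1})>9\delta N\}\le2\delta\tag{S9}$$
outside an event of probability $O(e^{-2KN})$.

Take $K''\ge4K$ large in terms of $K'$ and $\Omega$. Take $m,g,\theta$ from Proposition 4 for $\delta$ and $K''$. Put $\delta_1=\delta^2/6$ and fix $T$. Finally, take $\theta_1\le\theta/6$ small in terms of $g,T,\delta,\Omega$.

*Step 2: extracting a pattern.* By (A3) and exchange symmetry, we may generate $A$ as follows. Each pair independently has its position $(i,j)$ marked with probability $d/2N$, its position $(j,i)$ marked with probability $d/2N$, or neither. Each marked entry contains an additive term uniform on $[0,b_0]$, independent of everything else.

A given rectangle with sides at least $\theta_1N$ has no mark with probability at most $e^{-d\theta_1^2N/5}$. Choose $d$ large, and then $d'$ large. Outside probability $e^{-2KN}$, every such rectangle has a mark and there are at most $d'\theta_1N/2$ marks. Remove the at most $\theta_1N$ indices whose row or column has more than $d'$ marks.

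Next, as long as possible, remove a set $W$ of at most $N/4g$ remaining indices whose rows have marks in fewer than $g|W|$ remaining columns, or whose columns have marks in fewer than $g|W|$ remaining rows.

Suppose that the indices removed for one of these reasons, say the first, are the first to number $\theta_1N$ or more. At that time they number at most $(\theta_1+1/4g)N$. Their rows have marks in at most
$$(g+1)(\theta_1+1/4g)N+2\theta_1N\le(1-\theta_1)N$$
columns. This leaves a large rectangle with no mark, which is impossible.

So the set $O$ of all removed indices has at most $3\theta_1N$ elements, and its complement $V$ has $n\ge N/2$ elements. Choose $b\le1/d'$ with $b_0/b$ an integer. A uniform variable on $[0,b_0]$ is a discrete variable plus an independent uniform variable on $[0,b]$. The marks in $V\times V$ thus form a $(g,\theta,b)$-pattern, and $A_{VV}=B_0+S$. Given the marks, $S$ is independent of $B_0$ and of the other blocks of $A$. Take $\eta$ from Proposition 4.

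*Step 3: the removed indices.* Put
$$\chi(z)=\mathcal L\big((A_{OO}-z)^{-1}\big)+\mathcal L(A_{OV})+\mathcal L(A_{VO}).$$
We have $\mathcal L(X^{-1})=\mathcal L(X)-\ln|\det X|$ and $\mathcal L(X)\le\operatorname{rank}(X)\ln T+\mathcal L(X/T)$. So on (S8),
$$\int\chi\,d\varpi\le3\delta_1N+|O|\,(3\ln T+C_\Omega)\le\delta^2N .$$
Hence $\chi(z)\le\delta N$ outside a set of $\varpi$-measure at most $\delta$.

The Schur complement of $A_{OO}-z$ in $A-z$ is $M(z)=B(z)+S$, where
$$B(z)=B_0-z-A_{VO}(A_{OO}-z)^{-1}A_{OV}.$$
The last term has rank at most $|O|\le\theta n$. If (S8) holds and $\chi(z)\le\delta N$, then $\mathcal L(B_0)$ and $\mathcal L(B(z))$ are at most $K''n$. The block inversion formula and (T1) give
$$\mathcal L\big(\eta(A-z)^{-1}\big)\le4\mathcal L\big(\eta M(z)^{-1}\big)+5\chi(z).$$

Suppose that the events of Steps 1 and 2 hold but (S9) fails. Then a set of $z$ of measure at least $\delta$ satisfies both $\mathcal L(B(z))\le K''n$ and $\mathcal L(\eta M(z)^{-1})>\delta n$. Independent samples $z_1,\dots,z_m$ from $\varpi$ all fall in this set, and are separated as Proposition 4 requires, with probability at least $\delta^m/2$.

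For fixed samples, condition on everything except $S$. Proposition 4 bounds the probability of that outcome by $e^{-K''n}\le e^{-2KN}$. By Fubini's theorem, the supposed event has probability at most $2\delta^{-m}e^{-2KN}$. ∎

### S8. Proofs of Theorems 1 and 2

Let $\mathcal M$ be the compact space of sub-probability measures on $\mathbb C$ with the vague topology. We metrize it using a countable family of smooth compactly supported test functions.

*Step 1: the regularized spectrum is local.* For such a function $f$ and $M=A-z$, integration by parts gives
$$\nu_A^\eta(f)=\frac1{\pi N}\int\partial_{\bar z}f\ \operatorname{tr}\big[(M^\dagger M+\eta^2)^{-1}M^\dagger\big]\,d^2z .$$
Up to a phase, the matrix in the trace is a block of the inverse of $\begin{pmatrix}\eta&iM\\iM^\dagger&\eta\end{pmatrix}$. That inverse has norm at most $1/\eta$. The resolvent identity yields
$$|\nu_A^\eta(f)-\nu_{A'}^\eta(f)|\le C_{f,\eta}\min\Big\{\frac{\operatorname{rank}(A-A')}N,\ \frac{\|A-A'\|_2}{\sqrt N}\Big\}.\tag{S10}$$

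Along a locally convergent sequence of graphs, deleting the edges with very large couplings and those at vertices of very large degree is a perturbation of uniformly small relative rank. For the bounded matrices that remain, the inverse above is uniformly approximated by polynomials, whose normalized traces are local averages. So $\nu^\eta$ converges along every such sequence. By a diagonal argument, the limit $\nu^\eta(\rho_\ell)$ is continuous on the closed set of local limits.

*Step 2: the LDP for tree laws.* Let $\tilde A$ be the matrix of $G_N^{\ell(N)}$. By (A1) and (A2), the restriction of $NP_N$ to $|x|>a_\ell$ converges weakly to $\Pi_\ell$ for each $\ell$. If $\ell(N)\to\infty$ slowly enough, we can therefore couple the pairs $x$ of $A$ and $\tilde x$ of $\tilde A$, independently over $i<j$, so that $N\,\mathbb E\min(1,|x-\tilde x|^2)\to0$.

Let $\tilde A^\ell$ keep the pairs of $\tilde A$ with $|\tilde x|>a_\ell$. For fixed $\ell$ and large $N$ it has the law of $G^\ell_N$. As mark space take $\mathbb R^2$ without the origin and the circles $|x|=a_\ell$. This space is Polish, and it makes the deletion maps continuous. By the Dawson–Gärtner theorem [19, Theorem 4.6.1], the sequence $(U(\tilde A^\ell))_\ell$ satisfies an LDP with good rate function $H$.

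*Step 3: exponential approximation.* Let $X=\sum_{i<j}\min(1,|x_{ij}-\tilde x^\ell_{ij}|^2)$. Then $A-\tilde A^\ell$ is a matrix of rank at most $2X$ plus one of squared Hilbert–Schmidt norm at most $X$. For large $N$ we have $\mathbb EX\le e_\ell N$, with $e_\ell\to0$. Chernoff's bound gives
$$\mathbb P[X>\delta N]\le(e\,e_\ell/\delta)^{\delta N}.$$

Fix $\delta$, $K$ and $\eta$. By (S10), for all large $\ell$ the measure $\nu^\eta_{\tilde A^\ell}$ is within $\delta$ of $\nu_A^\eta$, outside an event of probability $e^{-2KN}$ when $N$ is large. By (2) and Theorem 3, the same holds with $\nu_A$ in place of $\nu^\eta_A$, for all small $\eta$ and then all large $\ell$.

Two continuous maps $\rho\mapsto\nu^\eta(\rho_\ell)$ that approximate the same random measure in this sense differ by at most $2\delta$ on $\{H\le K\}$. Otherwise the LDP lower bound would give probability at least $e^{-KN-o(N)}$ to the open set where they differ by more. So both limits in (3) exist, uniformly on the level sets of $H$. The extended contraction principle [19, Theorem 4.2.23] now gives the LDP for $\nu_A$ in $\mathcal M$, with good rate function $I$.

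By Weyl's inequality, $\int\ln(1+|z|)\,d\nu_A\le\mathcal L(A)/N$. So (S8) gives exponential tightness in the weak topology. It follows that $I$ is infinite outside the probability measures, and that the LDP holds in the weak topology [19, Theorem 4.2.4].

Finally, resampling the edges at one vertex changes $\nu^\eta_{\tilde A^\ell}(f)$ by $O(1/N)$, by (S10). The bounded differences inequality gives exponential concentration. By the LDP lower bound, all zeros of $H$ then have the same $\nu^\eta(\rho_\ell)$, and hence the same $\beta_\rho$. This proves Theorem 1. ∎

*Step 4: counting.* Let $F(r,\mu)$ denote the right side of (4). The map $\nu\mapsto\nu(\varphi<r)$ is lower semicontinuous, and $\nu\mapsto\nu(\varphi\le r)$ is upper semicontinuous. By Varadhan's bounds [19, Lemmas 4.3.4 and 4.3.6], all limit points in (1) lie between $F(r,\mu)$ and $F(r+,\mu)$. The function $F$ is monotone in $r$ and $1$-Lipschitz in $\mu$. Excluding its countably many jumps in $r$ at rational $\mu$ proves (4).

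Let $\Theta(r,x)=\inf\{I(\nu):\nu(D_r)\ge x\}$, which is monotone in each variable. By the LDP, the limit points of $-N^{-1}\ln\mathbb P[\nu_A(D_r)\ge x]$ lie in $[\Theta(r+,x),\Theta(r,x+)]$. Exclude also the jumps of $\Theta(\cdot,x')$ at rational $x'$. Then $\Theta(r+,x)\ge\Theta(r,x-)$, so the limit equals $\Theta(r,x)$ at every continuity point of $\Theta(r,\cdot)$. The lower tail is treated in the same way. This proves Theorem 2. ∎
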